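# A Borsuk–Ulam theorem for the resistance distance on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resistance distance degenerates on the standard random geometric graphs. We ask whether a better choice of graph can prevent this. Map the $N$-dimensional sphere to the vertices of any finite connected weighted graph, and let $r_{\rm near}$ be the largest resistance between images of nearby points. We prove that, for large $N$, some antipodal pair has resistance at most $(1+N^{-1+o(1)})\,r_{\rm near}$. The bound depends neither on the weights nor on the number of vertices, and the exponent $-1$ is optimal. Hence, on a sufficiently large sample from a high-dimensional ball, no graph gives all distant pairs a noticeably larger resistance than all neighboring pairs.

## 1 Introduction

A similarity graph records which data points are close to each other, and the resistance distance is a popular way to turn it into a distance between all pairs. A modest requirement on the result is the following.

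> **Property (C):** Points that are far apart in the data space have a noticeably larger resistance distance than points that are neighbors.

Radl, von Luxburg and Hein (2009) showed that on large Gaussian similarity graphs with slowly shrinking bandwidth, the resistance between two vertices is essentially the sum of their inverse degrees. Their simulations suggested that the effect grows with the dimension. The result was extended to other neighborhood graphs by von Luxburg et al. (2014). Later work treats sparse geometric graphs (Rupchin and Mucha, 2026) and resistances between regions (Bhattacharjee et al., 2023).

These studies concern particular graph constructions. They leave open whether the failure is due to the construction or to the distance itself. One could learn the weights, add long edges, or add auxiliary vertices. For arbitrary graphs there are decompositions into pieces of small resistance diameter (Alev et al., 2018; Peng et al., 2026), but these lose at least constant factors.

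We show that in high dimension Property (C) fails for every graph. Let the data space contain an $N$-dimensional sphere, and let the sample be dense on it. Then the smallest resistance between distant points exceeds the largest resistance between neighbors by a factor of at most
$$1+N^{-1+o(1)}.$$
To our knowledge, no earlier result forces this factor down to one. The statement resembles the loss of contrast described by Beyer et al. (1999), but here the Euclidean distances being compared may differ by an arbitrarily large factor.

The underlying result is a Borsuk–Ulam theorem for discontinuous maps, in the spirit of Dubins and Schwarz (1981), with an electrical network of any size as the target. In this antipodal form the exponent is optimal. All our statements compare extreme pairs, not typical ones. In particular, they do not prevent a graph from separating two given clusters.

## 2 General setup, definitions and notation

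**General setup.** Let $G$ be a finite connected undirected graph with vertex set $V$, weights $k(x,y)\ge0$ and Laplacian $L$. The energy of a function with real or vector values is
$$\mathcal E(f)=\sum_{\{x,y\}}k(x,y)\,|f(x)-f(y)|^2,$$
where $|\cdot|$ is the Euclidean norm. We write $\mathcal E(f,f')=\langle f,Lf'\rangle$, and $df$ for the difference of $f$ along an edge. For disjoint nonempty $A,B\subseteq V$, the resistance is given by
$$r(A,B)^{-1}=\min\{\mathcal E(f): f=1\text{ on }A,\ f=0\text{ on }B\}.$$
If the sets intersect, $r(A,B)=0$. Diameters of vertex sets refer to $r$. The support of a function is the set where it is nonzero. The letter $C$ denotes absolute constants that may change from line to line.

**Killed random walks.** A *killing* is a function $\kappa:V\to[0,\infty]$ that is infinite somewhere. Vertices with $\kappa=\infty$ are *dead*, and the others are *live*. For $f$ vanishing on the dead vertices put $\mathcal E_\kappa(f)=\mathcal E(f)+\sum_x\kappa(x)|f(x)|^2$. The Green matrix $g$ is the inverse of $L+\kappa$ restricted to the live vertices, extended by zero. A function $f$ is *superharmonic* if $(L+\kappa)f\ge0$ at all live vertices. The capacity of a set $X$ of live vertices is $\operatorname{cap}(X)=\min\{\mathcal E_\kappa(f):f\ge1\text{ on }X\}$.

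The following facts are standard consequences of the maximum principle and the Dirichlet principle; see Doyle and Snell (1984) or Lyons and Peres (2016).

**Proposition 2.1 (Basic potential theory).**

(i) The resistance is a metric, and $r(a,b)=L^+_{aa}+L^+_{bb}-2L^+_{ab}$. If $o$ is the only dead vertex and $\kappa=0$ elsewhere, then $2g(x,y)=r(o,x)+r(o,y)-r(x,y)$.

(ii) We have $0\le g(x,y)\le g(y,y)$ and $f(x)^2\le g(x,x)\mathcal E_\kappa(f)$. For live $x$, $\kappa(x)g(x,x)\le1$.

(iii) We have $\operatorname{cap}(X)=\langle\mathbf 1,(g|_{X\times X})^{-1}\mathbf 1\rangle$. Its reciprocal is the minimum of $\langle\mu,g\mu\rangle$ over probability vectors $\mu$ on $X$. Also, $\operatorname{cap}\{g(x,\cdot)\ge s\}\le1/s$.

(iv) If $f\ge0$ is superharmonic and $X$ is live, there is $\nu\ge0$ supported in $X$ with $g\nu=f$ on $X$ and $g\nu\le f$ everywhere.

(v) The matrix $H=I-gL$ is stochastic, and its columns are superharmonic. Its row $H_x$ is the law of the place where the walk from $x$ is killed.

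We also use an elementary inequality. Let $Y$ be a vector-valued function vanishing on the dead vertices. If $\psi_j$ are $1$-Lipschitz functions with disjoint supports and $\psi_j(0)=0$, then
$$\sum_j\mathcal E_\kappa(\psi_j\circ Y)\le2\,\mathcal E_\kappa(Y),\tag{1}$$
because at most two terms contribute on each edge.

**Two classical results.** A *triangulation* of $S^N$ will mean an iterated barycentric subdivision of the boundary of the cross-polytope, projected to the sphere.

*Fan's lemma* (Fan, 1952). Label the vertices of a triangulation by nonzero integers, so that antipodal vertices get opposite labels and adjacent vertices never do. Then some simplex has $N+1$ labels with distinct absolute values.

*The Rademacher–Menshov inequality* (see Kashin and Saakyan, 1989). Orthogonal functions $d_0,\dots,d_N$ in an $L^2$ space, with $N\ge2$, satisfy
$$\Big\|\max_j\big|\textstyle\sum_{i\le j}d_i\big|\Big\|^2\le C\log^2N\,\Big\|\textstyle\sum_id_i\Big\|^2.$$

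## 3 Degeneracy of the resistance distance

Let $\pi:S^N\to V$ be any map, for example the one sending each point to the nearest data point. Fix any $\eta>0$ and define
$$r_{\rm near}=\max\{r(\pi(x),\pi(y)):|x-y|\le\eta\},\qquad \varepsilon_N=\frac1N\exp\big(C_0\sqrt{\log N\log\log N}\big).$$
Here $C_0$, and $N_0$ below, are sufficiently large absolute constants.

**Theorem 3.1 (Resistance between antipodal points).** *Let $N\ge N_0$. For every $G$, $\pi$ and $\eta$ there is $x\in S^N$ with*
$$r(\pi(x),\pi(-x))\le(1+\varepsilon_N)\,r_{\rm near}.$$

The graph may depend on the data in any way and may have any number of additional vertices. We derive the theorem from the next one, which says that two small antipodal regions are almost short-circuited.

**Theorem 3.2 (Resistance between antipodal regions).** *Let $N\ge N_0$, and take a triangulation of $S^N$ whose simplices have Euclidean diameter at most $\eta$. For a simplex $\tau$, let $A_\tau$ be the image of its vertex set under $\pi$, and let $B_\tau=A_{-\tau}$. Then $r(A_\tau,B_\tau)\le\varepsilon_N r_{\rm near}$ for some $\tau$.*

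The proof increases the killing gradually and covers the graph by cells at each time. Every simplex selects a cell that meets only one of $A_\tau$ and $B_\tau$. Fan's lemma yields a chain of simplices with $N+1$ different selections, and we show that these require energy $N^{1-o(1)}$. We begin with the link between the two theorems.

**Lemma 3.3 (From points to sets).** *Let $A,B$ be nonempty sets of diameter at most $D$, and let $\delta>0$. Suppose that each point of either set has resistance at least $D+\delta$ to some point of the other. Then $r(A,B)\ge\delta$.*

*Proof.* Put $F_A(y)=\max_{a\in A}(L^+_{aa}-2L^+_{ay})$. Applying $L$ to any function in this maximum gives at most $2/|V|$ at every vertex. This property passes to maxima. Since the entries of $LF_A$ sum to zero, $LF_A=2/|V|-2\nu_A$ for a probability vector $\nu_A$. The same holds for $B$.

The function $f=F_A-F_B$ equals $\max_{a\in A} r(a,\cdot)-\max_{b\in B} r(b,\cdot)$. So $f\le-\delta$ on $A$ and $f\ge\delta$ on $B$. Its truncation $\bar f$ to $[-\delta,\delta]$ satisfies
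$$\mathcal E(\bar f)\le\mathcal E(\bar f,f)=2\langle\bar f,\nu_B-\nu_A\rangle\le4\delta.$$
Hence $r(A,B)\ge(2\delta)^2/(4\delta)=\delta$. ∎

The next lemma lowers the diagonal of the Green matrix at the same speed everywhere. It uses the maximum principle for the entrywise square of $g$, which is known from the theory of inverse M-matrices (Dellacherie et al., 2014).

**Lemma 3.4 (Killing at unit speed).** *Fix $o\in V$ and put $h(x)=r(o,x)$. There is a nondecreasing family of killings $(\kappa_t)_{t\ge0}$, starting from the one in Proposition 2.1(i), whose Green matrices satisfy*
$$g_t(x,x)=(h(x)-t)_+,\qquad 0\le g_s(x,y)-g_t(x,y)\le t-s\quad(s\le t).$$

*Proof.* For any killing, the matrix $Q=(g(x,y)^2)$ on the live vertices is positive definite by Schur's product theorem. We claim that $Q^{-1}\mathbf 1\ge0$.

Let $\nu$ minimize $\langle\nu,Q\nu\rangle-2\langle\nu,\mathbf 1\rangle$ over $\nu\ge0$. Then $Q\nu\ge1$, with equality on the support of $\nu$. For $f=g(x,\cdot)$ and live $y\ne x$,
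$$(L+\kappa)(f^2)(y)\le2f(y)\,(L+\kappa)f(y)=0.$$
So $Q\nu$, extended by zero, is subharmonic off the support of $\nu$. The maximum principle gives $Q\nu\le1$. Thus $\nu=Q^{-1}\mathbf 1$, which proves the claim.

Now solve $\dot\kappa=Q^{-1}\mathbf 1$ on the live vertices. Then
$$\dot g(x,y)=-\sum_zg(x,z)\dot\kappa(z)g(z,y).$$
This equals $-1$ for live $x=y$, and lies in $[-1,0]$ in general by Cauchy–Schwarz. Since $\kappa(x)\le1/g(x,x)$, the solution exists until a diagonal entry reaches zero. At that time take the monotone limit of $\kappa$. Exactly the vertices with vanishing diagonal entry die, and we continue with the others. After finitely many such steps all vertices are dead. ∎

We write $\mathcal E_t$, $\operatorname{cap}_t$ and $H^t$ for the objects belonging to $\kappa_t$.

The cells come from an energy minimizer. The argument adapts the random radial projection of Federer and Fleming (1960) and the universal energy bound for minimizing maps of Hardt, Kinderlehrer and Lin (1988). Let $\Sigma_j$ be the set of probability vectors on $\mathbb N$ with at most $j+1$ nonzero entries.

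**Lemma 3.5 (A partition of unity with small local energy).** *Let $\mathcal U$ be a family of subsets of $V$ that contains all singletons and is closed under taking subsets. There is $\Psi=(\Psi_i):V\to\Sigma_2$, with every $\operatorname{supp}\Psi_i\in\mathcal U$, that has the following property.*

*Let $\kappa$ be a killing. Let $\phi$ equal $1$ on a nonempty set $A$, and let its support $U\in\mathcal U$ be live. Then some $\chi:V\to[0,1]$, equal to $1$ on $A$ and supported in $U$, satisfies $\mathcal E_\kappa(\chi\Psi)\le C\,\mathcal E_\kappa(\phi)$.*

*Proof.* Let $\Psi$ minimize $\mathcal E$ among the maps to $\Sigma_2$ with supports in $\mathcal U$. Such maps exist because singletons are allowed. At most $3|V|$ indices are needed, so the minimum is attained by compactness.

*A random retraction.* Identify all tetrahedra of $\Sigma_3$ by ordering their indices. Choose $a$ uniformly from a fixed small ball around the center, and let $P$ be the radial projection from $a$ to the boundary in each tetrahedron. The map $P$ fixes $\Sigma_2$ and does not enlarge supports. We claim that
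$$\mathbb E|Pp-Pp'|^2\le C|p-p'|^2\qquad(p,p'\in\Sigma_3).\tag{2}$$
Within one tetrahedron, $|Pp-Pp'|\le C|p-p'|/|p-a|$, and $\mathbb E|p-a|^{-2}\le C$ in three dimensions. If the supports of $p$ and $p'$ are disjoint, (2) is trivial. Otherwise pass through the point $\min(p,p')/\|\min(p,p')\|_1$. It shares a tetrahedron with each of $p,p'$ and has $\ell^1$ distance at most $\|p-p'\|_1\le\sqrt8\,|p-p'|$ from each.

*A competitor.* Let $e$ minimize $\mathcal E_\kappa$ among functions equal to $1$ on $A$ and $0$ outside $U$. Put $\gamma=\mathcal E_\kappa(e)\le\mathcal E_\kappa(\phi)$ and $v=1-e\in[0,1]$. Let $M(t)$ be the energy of $\Psi$ on the edges with $v\le t$ at both ends.

Fix $0\le t<t+\ell\le1$, and let $w$ be the truncation of $t+\ell-v$ to $[0,\ell]$. The function $w-\ell e$ vanishes on $A$ and outside $U$. Therefore
$$\mathcal E(w)\le\mathcal E_\kappa(w,e)=\ell\gamma.$$
Let $\zeta$ be the truncation of $3w/\ell-1$ to $[0,1]$. With $\delta_*$ the unit vector of an unused index, put
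$$\Psi'=P\big((1-\zeta)\Psi+\zeta\delta_*\big).$$
This is almost surely an admissible map, because $\operatorname{supp}\zeta\subseteq U$. There are four kinds of edges.

- If $\zeta=0$ at both ends, the energy is unchanged.
- If $\zeta=1$ at both ends, the new energy is zero. These edges previously carried at least $M(t)$.
- On any other edge with $v\in(t,t+\ell]$ at both ends, (2) gives $\mathbb E|d\Psi'|^2\le C(|d\Psi|^2+|dw|^2/\ell^2)$.
- On the remaining edges $|dw|\ge\ell/3$, so $|d\Psi'|^2\le18|dw|^2/\ell^2$.

Minimality of $\Psi$ now gives, for an absolute constant $C_1$,
$$M(t)\le C_1\big(M(t+\ell)-M(t)+\gamma/\ell\big).$$

*Iteration.* Suppose $M(1/2)>0$. A step of length $\ell=2C_1\gamma/M(t)$ multiplies $M$ by at least $1+1/(2C_1)$. Starting at $t=1/2$, infinitely many such steps have total length at most $2C_1(2C_1+1)\gamma/M(1/2)$. Since $M(1)$ is finite, this number exceeds $1/2$. So in every case $M(1/2)\le C\gamma$.

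Take $\chi=(2e-1)_+$. On an edge $\{x,y\}$ we have $|d(\chi\Psi)|\le\min(\chi(x),\chi(y))\,|d\Psi|+|d\chi|$. Hence
$$\mathcal E_\kappa(\chi\Psi)\le2M(1/2)+2\mathcal E_\kappa(\chi)\le C\gamma.\qquad∎$$

For each $t$, apply Lemma 3.5 to the family
$$\mathcal U_t=\{U\subseteq V:\ \|H^t_x-H^t_y\|_1\le1\text{ for all }x,y\in U\},$$
and call the result $\Psi^t$. The *cells* at time $t$ are the sets $Z^t_i=\operatorname{supp}\Psi^t_i$. Each vertex $x$ lies in at most three of them. Fix an index $i_t(x)$ with $\Psi^t_{i_t(x)}(x)\ge1/3$.

**Lemma 3.6 (Splitting a set into cells).** *Let $X$ be a nonempty set that is live at time $t$, with $g_t(x,x)\le2$ on $X$. Put $\gamma=\operatorname{cap}_t(X)$. For every measure $q$ on $X$ there is $\chi:V\to[0,1]$, vanishing on the dead vertices, with*
$$q\{\chi=1\}\ge q(X)/4,\qquad\sum_i\mathcal E_t(\chi\Psi^t_i)\le C\gamma\log^3(2+\gamma).$$

*Proof.* We omit $t$ from $g$ and $H$, and put $\lambda=\log(2+\gamma)$ and $\epsilon=1/200$.

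*An embedding of small energy.* For each $z\in V$, Proposition 2.1(iv) applied to $H(\cdot,z)$ gives $f_z=g\nu_z$. Since $\sum_zf_z=1$ on $X$, we have $\sum_z\|\nu_z\|_1=\gamma$. Also $f_z\le2\|\nu_z\|_1$. Put
$$a_z=\epsilon^2\|\nu_z\|_1/\gamma,\qquad Y_z=\sqrt{f_z+a_z}-\sqrt{a_z},\qquad Y=(Y_z)_{z\in V}.$$
When $\nu_z\ne0$, the inequality $4(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$ gives
$$4\mathcal E_t(Y_z)\le\mathcal E_t\big(f_z,\log(1+f_z/a_z)\big)=\big\langle\nu_z,\log(1+f_z/a_z)\big\rangle\le\|\nu_z\|_1\log(1+2\gamma/\epsilon^2).$$
Thus $\mathcal E_t(Y)\le C\gamma\lambda$.

Coordinatewise, $0\le Y(y)\le\sqrt{H_y}$ for all $y$. On $X$ we have $|Y|\ge1-\epsilon$, because $\sum_za_z=\epsilon^2$. For $x\in X$ let $U_x=\{y:|Y(y)-Y(x)|\le2\epsilon\}$. Every $y\in U_x$ satisfies
$$|\sqrt{H_y}-Y(y)|^2\le1-|Y(y)|^2\le6\epsilon.$$
So for $y,y'\in U_x$,
$$\|H_y-H_{y'}\|_1\le2\,|\sqrt{H_y}-\sqrt{H_{y'}}|\le8\epsilon+4\sqrt{6\epsilon}<1.$$
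Hence $U_x\in\mathcal U_t$.

*A small net.* Let $Y(x_1),\dots,Y(x_p)$ be a maximal $\epsilon$-separated subset of $Y(X)$, with $x_j\in X$. By Proposition 2.1(ii), each function $(\epsilon/2-|Y-Y(x_j)|)_+$ has $\mathcal E_t$-energy at least $\epsilon^2/8$. Then (1) gives $p\le C\gamma\lambda$.

*Separated pieces.* We use ball growing, as in Awerbuch (1985). Put $J=\lceil\log_2(2p)\rceil\le C\lambda$ and $\omega=\epsilon/J$. For $j=1,\dots,p$ in turn, let $W_l$ be the set of points $y\in X$ not yet removed with $|Y(y)-Y(x_j)|\le\epsilon+l\omega$.

If $q(W_0)\le q(X)/(2p)$, remove $W_0$. Otherwise some $0\le l<J$ has $q(W_{l+1})\le2q(W_l)$. In that case set $A_j=W_l$ and remove $W_{l+1}$. In the end all of $X$ is removed. The sets $A_j$ have total mass at least $q(X)/4$, and their images under $Y$ are more than $\omega$ apart.

The functions $\phi_j=\big(1-\tfrac2\omega\operatorname{dist}(Y,Y(A_j))\big)_+$ have disjoint live supports, contained in the sets $U_{x_j}$. By (1), $\sum_j\mathcal E_t(\phi_j)\le C\gamma\lambda^3$. Let $\chi_j$ be given by Lemma 3.5, and put $\chi=\sum_j\chi_j$. As the supports are disjoint,
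$$\mathcal E_t(\chi\Psi^t)\le2\sum_j\mathcal E_t(\chi_j\Psi^t)\le C\gamma\lambda^3.\qquad∎$$

**Proof of Theorem 3.2.** If $r_{\rm near}=0$, then $\pi$ is constant. Otherwise scale the weights so that $r_{\rm near}=1$. Attach a new vertex $o$ by a single edge of weight $1/2$. This changes no resistance and gives $h\ge2$ on the original vertices. Use Lemma 3.4 with this $o$.

Suppose that $r(A_\tau,B_\tau)>\varepsilon_N$ for all $\tau$. Let $u_\tau$ equal $1$ on $A_\tau$ and $-1$ on $B_\tau$, with $Lu_\tau=0$ elsewhere. Then $|u_\tau|\le1$, and $Lu_\tau$ is nonnegative on $A_\tau$ and nonpositive on $B_\tau$. The measure $q_\tau=|Lu_\tau|$ satisfies
$$q_\tau(V)=\mathcal E(u_\tau)\le E:=4/\varepsilon_N\le N.$$

Let $t_\tau$ be the least $t\ge0$ with $\|g_tq_\tau\|_\infty\le1/4$. For $t\ge t_\tau$, the function $H^tu_\tau=u_\tau-g_tLu_\tau$ is at least $3/4$ on $A_\tau$ and at most $-3/4$ on $B_\tau$. By the definition of $\mathcal U_t$,
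$$\text{no cell at a time }t\ge t_\tau\text{ meets both }A_\tau\text{ and }B_\tau.\tag{3}$$

*Step 1: Selecting a cell.* Each $\tau$ selects a pair $(t,i)$ such that $t\ge t_\tau$ and $Z^t_i$ meets $A_\tau\cup B_\tau$. We make the same selection for $\tau$ and $-\tau$.

Call $\tau$ of *type I* if some $x\in A_\tau\cup B_\tau$ has $h(x)\ge t_\tau+2$. In this case select $t=\lfloor h(x)\rfloor-1$ and $i=i_t(x)$.

Otherwise $\tau$ is of *type II*. Write $q=q_\tau$, and let $g$ and $\operatorname{cap}$ refer to time $t_\tau$. Then $t_\tau>0$, so $gq(x_0)=1/4$ for some $x_0$. Also $g(x,x)<2$ on $\operatorname{supp}q$.

Let $\beta$ be the maximum of $q(X)/\operatorname{cap}(X)$ over nonempty live sets $X\subseteq\operatorname{supp}q$. Splitting the following integral at $1/(8N)$ and using Proposition 2.1(iii), we get
$$\tfrac14=\int_0^2q\{g(x_0,\cdot)\ge s\}\,ds\le\tfrac18+\beta\log(16N).$$
So $\beta\ge\beta_0:=1/(8\log(16N))$, and a maximizing set has capacity at most $N/\beta_0$.

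Put $\alpha=\sqrt{\log\log N/\log N}$. Among the same sets, now let $X$ maximize $q(X)/\operatorname{cap}(X)^{1+\alpha}$. Denote the maximum by $m$, and put $\gamma=\operatorname{cap}(X)$. The previous paragraph, $q(X)\le N$ and Proposition 2.1(ii) give
$$m\ge\beta_0(\beta_0/N)^\alpha,\qquad\tfrac12\le\gamma\le N/\beta_0.$$

Let $s$ be the power of two with $1/(4\gamma)<s\le1/(2\gamma)$. Select as $t$ the least multiple of $s$ with $t\ge t_\tau$. By Lemma 3.4, every probability vector $\mu$ on $X$ has
$$\langle\mu,g_t\mu\rangle\ge1/\gamma-s\ge1/(2\gamma).$$
So $X$ is live at time $t$, and $\operatorname{cap}_t(X)\le2\gamma$. In particular,
$$h(x)-2<t<h(x)\quad\text{for }x\in X.\tag{4}$$

Apply Lemma 3.6 to $X$ and $q$. Put
$$X_i=\{x\in X:\chi(x)=1,\ i_t(x)=i\},\qquad\phi_i=3\chi\Psi^t_i,\qquad e_i=\mathcal E_t(\phi_i).$$
Then $\sum_iq(X_i)\ge m\gamma^{1+\alpha}/4$ and $\sum_ie_i\le\Lambda\gamma/4$, where $\Lambda=C\log^3N$. Select $i$ with $X_i\ne\emptyset$ and
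$$q(X_i)/e_i\ge m\gamma^\alpha/\Lambda.$$
Since $\phi_i\ge1$ on $X_i$ and $t\ge t_\tau$, we have $\operatorname{cap}(X_i)\le e_i$. The definition of $m$ gives $q(X_i)\le m\,e_i^{1+\alpha}$. Together these bounds imply $e_i\ge\gamma\Lambda^{-1/\alpha}$.

By (3), $Lu_\tau$ does not change sign on $Z^t_i$. Hence $|\mathcal E(u_\tau,\phi_i)|\ge q(X_i)$. Write $\mathcal E(u;Z)$ for the energy of $u$ on the edges touching $Z$. Cauchy–Schwarz gives
$$\mathcal E(u_\tau;Z^t_i)\ge\frac{q(X_i)^2}{e_i}\ge\Big(\frac{m\gamma^\alpha}\Lambda\Big)^2\gamma\Lambda^{-1/\alpha}\ge\frac\theta s,\qquad\theta:=\frac{\beta_0^4}{16\,N^{2\alpha}\Lambda^{2+1/\alpha}}.\tag{5}$$
By the choice of $\alpha$, $1/\theta\le\exp(C\sqrt{\log N\log\log N})$.

*Step 2: Applying Fan's lemma.* Number the selected pairs by positive integers. Label $\tau$ by the number of its pair, with sign $+$ if the cell meets $A_\tau$ and sign $-$ otherwise. By (3), $\tau$ and $-\tau$ get opposite labels. If $\tau\subset\tau'$ select the same pair, then (3) for $\tau'$ shows that their signs agree.

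Fan's lemma, applied to the barycentric subdivision, gives a chain $\tau_0\subset\dots\subset\tau_N$ whose selected pairs are all different. Put $A=A_{\tau_N}$ and $B=B_{\tau_N}$. Both sets have diameter at most $1$, so $h$ varies by at most $1$ on each.

*Step 3: Counting type I.* The points $x$ used by the type I members of the chain lie in $A\cup B$. Group them by the selected time $t$ and by whether they lie in $A$ or $B$. There are at most four groups. Within a group $X$ the indices $i_t(x)$ are distinct, and for $x,y\in X$,
$$g_t(x,x)<2,\qquad g_t(x,y)\ge g_0(x,y)-t\ge\tfrac12.$$
So $\operatorname{cap}_t(X)\le2$. Apply Lemma 3.6 with the counting measure. Each $x\in X$ with $\chi(x)=1$ has $\mathcal E_t(\chi\Psi^t_{i_t(x)})\ge1/18$. Hence $|X|\le C$.

*Step 4: Counting type II.* For $j<l$, the function $u_{\tau_l}-u_{\tau_{l-1}}$ vanishes on the support of $Lu_{\tau_j}$. So $u_{\tau_0}$ and the successive differences are orthogonal with respect to $\mathcal E$. The Rademacher–Menshov inequality gives
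$$\sum_{\{x,y\}}k(x,y)\max_j|u_{\tau_j}(x)-u_{\tau_j}(y)|^2\le CE\log^2N.$$
Fix $s$ and $t$. The type II members with these parameters select distinct indices, and each edge touches at most six cells at time $t$. By (5) there are at most $CsE\log^2N/\theta$ such members.

By (4), each $s$ occurs with at most $8/s$ times $t$. There are at most $C\log N$ values of $s$. Altogether,
$$N+1\le C+\frac{CE\log^3N}\theta\le C+N\exp\big((C-C_0)\sqrt{\log N\log\log N}\big).$$
Here $C$ does not depend on $C_0$, so this is false when $C_0$ and $N_0$ are large. ∎

**Proof of Theorem 3.1.** Take a triangulation as in Theorem 3.2. Let $r_{\rm near}+\delta$ be the minimum of $r(\pi(x),\pi(-x))$ over its vertices. If $\delta>0$, Lemma 3.3 gives $r(A_\tau,B_\tau)\ge\delta$ for every $\tau$. Hence $\delta\le\varepsilon_Nr_{\rm near}$. ∎

We now return to random data.

**Corollary 3.7 (Arbitrary graphs on a random sample).** *Let $N\ge N_0$. Draw $X_1,X_2,\dots$ i.i.d. from a distribution on $\mathbb R^{N+1}$ whose support contains a sphere of radius $\rho$. Fix $0<a<b<2\rho$. Almost surely, for all large $n$, every finite connected weighted graph whose vertices include $X_1,\dots,X_n$ satisfies*
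$$\min_{|X_i-X_j|\ge b}r(X_i,X_j)\le(1+\varepsilon_N)\max_{|X_i-X_j|\le a}r(X_i,X_j),$$
*where $i,j\le n$.*

*Proof.* Choose $\eta>0$ with $3\eta\le a$ and $2\rho-2\eta\ge b$. By compactness, almost surely every point of the sphere is eventually within $\eta$ of the sample. Apply Theorem 3.1 to the map sending each point to a nearest sample point. ∎

Thus Property (C) fails however small $a$ is. The same holds for the commute distance, which is a multiple of $r$. Moreover, the antipodal pairs of Theorem 3.1 occur near almost every point of the sphere.

**Corollary 3.8 (Location of the pairs).** *For each $\delta\in(0,1)$ there is $c>0$ such that the following holds for all large $N$ and all $G,\pi,\eta$. Outside a set of normalized measure $e^{-cN}$, every point of $S^N$ is within $2\delta$ of the set*
$$W=\{x:\ r(\pi(x),\pi(-x))\le(1+\varepsilon_{\lfloor cN\rfloor})\,r_{\rm near}\}.$$

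*Proof.* Let $d=\lfloor cN\rfloor$. By Theorem 3.1, $W$ meets every great $d$-sphere. Such a sphere has a $\delta$-net of at most $(3/\delta)^{d+1}$ points. Rotating it at random shows that the $\delta$-neighborhood of $W$ has measure at least $(\delta/3)^{d+1}$.

The measures of two sets at distance at least $\delta$ in $S^N$ have product at most $Ce^{-\delta^2N/C}$ (Ledoux, 2001). So the points farther than $2\delta$ from $W$ have measure at most $C(3/\delta)^{d+1}e^{-\delta^2N/C}$. For small $c$ and large $N$ this is at most $e^{-cN}$. ∎

## 4 An example with the optimal exponent

Some assumption on the dimension is necessary. For $N=1$, a long cycle makes the ratio in Theorem 3.1 arbitrarily large. The next example shows how fast the ratio can approach one.

**Proposition 4.1.** *For every $N\ge1$ and $\eta<2/\sqrt{N+1}$ there are $G$ and $\pi$ with $r_{\rm near}>0$ such that*
$$r(\pi(x),\pi(-x))=\Big(1+\frac1{2N+1}\Big)r_{\rm near}\qquad\text{for all }x\in S^N.$$

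*Proof.* Take the vertices $\pm e_1,\dots,\pm e_{N+1}$, and join all non-opposite pairs by edges of weight one. The Laplacian has eigenvalue $2N$ on odd functions, and $2N+2$ on even functions of mean zero. So opposite vertices have resistance $\frac1N$, and adjacent vertices have resistance $\frac1{2N}+\frac1{2N+2}$.

Put $\pi(x)=\operatorname{sign}(x_i)e_i$, where $i$ is the first index maximizing $|x_i|$. Then $\pi(-x)=-\pi(x)$. Points with opposite images are at least $2/\sqrt{N+1}$ apart. Therefore $r_{\rm near}$ is the resistance between adjacent vertices. ∎

The best factor in Theorem 3.1 is thus $1+N^{-1+o(1)}$. By Lemma 3.3, the exponent in Theorem 3.2 is optimal as well.

## 5 Conclusion and future work

On densely sampled high-dimensional data, no choice of edges, weights or auxiliary vertices lets the resistance distance separate all distant pairs from all neighboring pairs by a noticeable factor. For antipodal pairs, the best relative gap is $N^{-1+o(1)}$.

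Three questions remain open. We have not removed the factor $N^{o(1)}$, although we expect the true order to be $1/N$. Proposition 4.1 concerns exactly antipodal pairs, so the gap in Corollary 3.7 may vanish faster. Finally, our constants are not explicit and the required sample size grows exponentially with $N$, so the theorems give no numerical prediction for the dimensions used in the simulations of Radl et al. (2009).
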